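# Estimating the upper support point when the noise is an unknown mixture of exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the finite upper support point of a distribution function $F$ from observations with additive noise, when the noise density is only known to be a mixture of exponential densities on the positive halfline. We show that this point is identified and construct a consistent estimator. Suppose that $F$ has mass at least $cu^\eta$ within each distance $u\le1$ of its upper support point, and that the noise has mass at least $c$ in $[0,1]$ and at most $m\in\{2,3,\dots,\infty\}$ components. We prove that the minimax rate of convergence in probability is then exactly

$$\min(m,\log n)\,\log n\,\left(\frac{\log\log n}{n}\right)^{1/(2\eta+1)} .$$

Our estimator attains this rate without knowledge of $m$ or $\eta$. The lower bound already holds for noise densities whose relative deviation from the standard exponential density is at most a negative power of $n$. For standard exponential noise itself, the same estimator has rate $(\log\log n/n)^{1/(2\eta+1)}$, which cannot be improved uniformly over an interval of values of $\eta$. If the noise density is only assumed to be monotone of some finite order, the upper support point is not identified.

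**Keywords:** adaptive estimation, complete monotonicity, deconvolution with unknown noise, extreme value index, minimax lower bound, upper support point

**Running heading:** support estimation with unknown noise

## 1 Introduction

Suppose we observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where all $X_i$ and $Y_i$ are independent. The $X_i$ have a distribution function $F$ with finite upper support point $\vartheta_0=F^{-1}(1)$, and the $Y_i$ have density $k$. The observations then have density

$$g(z)=\int k(z-x)\,dF(x). \tag{1}$$

We ask how much has to be known about $k$ in order to estimate $\vartheta_0$, and how much accuracy is lost when $k$ is unknown.

Aarts, Groeneboom & Jongbloed (2007) study likelihood based estimators for known decreasing $k$. Their model example with unbounded support is the standard exponential density. If $1-F(\vartheta_0-u)\sim cu^\eta$ as $u\downarrow0$, the extreme value index of $F$ is $-1/\eta$. For $\eta=1$ they obtain the rate $n^{-1/3}(\log n)^{1+\epsilon}$, for every $\epsilon>0$. Their Lemma 3 characterizes $\vartheta_0$ as the point beyond which $g$ is exactly exponential. This characterization is our starting point.

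Goldenshluger & Tsybakov (2004) and Brunel *et al.* (2021) consider known Gaussian or bounded noise from the minimax point of view. Delaigle & Gijbels (2006) use deconvolution kernel estimators, which also require the noise distribution.

Less is available for unknown noise. Hall & Simar (2002) let its variance tend to zero. Kneip *et al.* (2015) obtain logarithmic rates for normal noise with unknown variance. Florens *et al.* (2020) assume that the noise is symmetric. Capitao-Miniconi *et al.* (2023) recover multivariate supports at logarithmic rates when the noise consists of independent blocks. None of these results covers a fixed univariate one-sided noise density of unknown shape.

We assume only that

$$k(y)=\int\lambda e^{-\lambda y}\,d\pi(\lambda)\quad(y>0),\qquad k(y)=0\quad(y\le0), \tag{2}$$

for an unknown probability measure $\pi$ on $(0,\infty)$. This is exponential noise whose scale varies between observations in an unknown way. It includes the Lomax densities, and the gamma and Weibull densities with shape parameter at most one.

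Let $K$ be the distribution function of the noise. For $\eta>0$, $0<c\le\frac12$ and $m\in\{1,2,\dots,\infty\}$, let $\mathcal M(\eta,m,c)$ be the set of pairs $(F,k)$ for which $\pi$ has at most $m$ support points (no restriction if $m=\infty$) and

$$1-F(\vartheta_0-u)\ge cu^\eta\quad(0<u\le1),\qquad K(1)\ge c. \tag{3}$$

No smoothness of $F$ and no upper bound on $1-F$ is imposed. Put

$$\delta_n=\delta_n(\eta)=\left(\frac{\log\log n}{n}\right)^{1/(2\eta+1)},\qquad r_n=\min(m,\log n)\,(\log n)\,\delta_n . \tag{4}$$

In Section 2 we define an estimator $\hat\vartheta_n$ that uses none of $k$, $m$, $\eta$ and $c$. In Section 3 we prove that it is consistent under (2) whenever $\vartheta_0$ is finite. We also give an example showing that (2) cannot be relaxed to monotonicity of a finite order.

Sections 4 and 5 contain the main result. The estimator has rate $r_n$ in probability, uniformly over $\mathcal M(\eta,m,c)$, and for $m\ge2$ no estimator has a better rate. For $\eta=1$ the minimax rate is therefore $n^{-1/3}(\log n)(\log\log n)^{1/3}$ for two components, and $n^{-1/3}(\log n)^2(\log\log n)^{1/3}$ for arbitrary mixtures.

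In Section 6 we show that $\hat\vartheta_n$ has the faster rate $\delta_n$ in two situations: uniformly under (3) if the noise is standard exponential, and for each fixed pair with bounded $k$ and $1-F(\vartheta_0-u)$ of exact order $u^\eta$. In particular, the rate of Aarts *et al.* (2007) is improved under their own assumptions, without knowledge of the noise. We also show that the iterated logarithm cannot be avoided uniformly over an interval of values of $\eta$, even for known exponential noise.

## 2 Deconvolution model and the estimator

A function $h$ on $(t,\infty)$ is *completely monotone* if $(-1)^jh^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem, the integrable functions of this kind are exactly the functions

$$h(z)=\int\lambda e^{-\lambda(z-t)}\,d\rho(\lambda), \tag{5}$$

where $\rho$ is a measure on $(0,\infty)$ with total mass $\int h$. So (2) says that $k$ is completely monotone on $(0,\infty)$.

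We write $G$ for the distribution of the observations, $N(a,b]$ for the number of observations in $(a,b]$, and $L=\log n$. A tilde denotes the Laplace transform. The letter $C$ denotes constants that may change between occurrences. Since $k$ is decreasing, $K$ is concave on $[0,\infty)$ and

$$G(a,b]\le K(b-a),\qquad K(u)\ge K(1)\min(u,1). \tag{6}$$

We call $t\in\mathbb R$ *admissible* if there is a completely monotone $h$ on $(t,\infty)$ with $\int h\le1$ such that, for all $t\le a<b<\infty$,

$$\left|n\int_a^bh(z)\,dz-N(a,b]\right|\le14\sqrt{\log L}\,\left\{N(a,b]+L^{-3}N(t,b]+L\right\}^{1/2}. \tag{7}$$

Our estimator is

$$\hat\vartheta_n=\inf\{t:\ t\text{ is admissible}\}\in[-\infty,\infty).$$

It is location and scale equivariant. For each $t$, admissibility is a linear feasibility problem in $\rho$.

Minimizing a functional over a confidence set is the one-sided method of Donoho (1988), and (7) is a multiscale constraint in the spirit of Dümbgen & Walther (2008). The term $L^{-3}N(t,b]$ relaxes the constraint for short intervals far from $t$. This is what permits the factor $\sqrt{\log\log n}$ in place of $\sqrt{\log n}$.

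**Remark 1** If $t$ is admissible, so are all larger values below the next observation. The infimum may therefore be taken over rational $t$. For fixed $t$, the samples for which $t$ is admissible form the projection of a Borel set of pairs (sample, $\rho$). Hence $\hat\vartheta_n$ is universally measurable.

In the proofs we invert (1) by a resolvent, as Van Es *et al.* (1998) do for known $k$. Under (2) the resolvent has a special form.

**Lemma 1** *There are $\alpha\ge0$ and a measure $\nu$ on $[0,\infty)$ such that the measure $U$ with an atom $\alpha$ at zero and density $q(y)=\int e^{-\mu y}\,d\nu(\mu)$ on $(0,\infty)$ satisfies*

$$\tilde U(w)=\alpha+\int\frac{d\nu(\mu)}{w+\mu}=\frac1{w\tilde k(w)},\qquad w>0. \tag{8}$$

*Moreover, $U*g=F$ almost everywhere, and for $u>0$*

$$\tilde U(1/u)\le\frac{eu}{K(u)},\qquad U[0,u]\le\frac{e^2u}{K(u)},\qquad q(u)\le\frac{e^2}{K(u)}. \tag{9}$$

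PROOF: Finite functions having the form of the middle expression in (8) are called Stieltjes functions. If $f\not\equiv0$ is a Stieltjes function, so is $1/(wf(w))$; see Theorems 6.2 and 7.3 of Schilling *et al.* (2012). Applying this to $\tilde k(w)=\int\lambda(\lambda+w)^{-1}d\pi(\lambda)$ gives (8).

By uniqueness of Laplace transforms, $U*k=1$ almost everywhere on $(0,\infty)$. Convolution with $dF$ gives $U*g=F$. Finally, (9) follows from $\tilde k(1/u)\ge K(u)/e$, $U[0,u]\le e\tilde U(1/u)$ and $uq(u)\le U[0,u]$. $\square$

We will apply $U$ after replacing the right part of $g$ by a function $h$ of the form (5). Take $t=0$ and define

$$F_h=U*\left(g1_{(-\infty,0]}+h1_{(0,\infty)}\right),\qquad\gamma(\mu)=\int_{-\infty}^0e^{\mu y}g(y)\,dy\in[0,1].$$

Then, for $z>0$,

$$F_h(z)=\alpha h(z)+z\int_0^1q(zy)\,h(z-zy)\,dy+\int e^{-\mu z}\gamma(\mu)\,d\nu(\mu). \tag{10}$$

The functions $q$ and $h$ are decreasing and integrable near zero. They extend analytically to $\operatorname{Re}z>0$, with $|q(z)|\le q(\operatorname{Re}z)$ and $|h(z)|\le h(\operatorname{Re}z)$. By dominated convergence, $F_h$ extends analytically to this half plane too.

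## 3 Consistency

All our upper bounds hold on the single event given by the next lemma. We put $\varepsilon_n=50\sqrt{(\log L)/n}$.

**Lemma 2** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, the following holds on an event $E_n$ of probability at least $1-C/L$.*

1. *$\vartheta_0$ is admissible.*
2. *If $t<\vartheta_0$ is admissible with function $h$, and $t\le a<b$, then*

$$\left|\int_a^b(h-g)\right|\le\varepsilon_n\sqrt{K(u)} \tag{11}$$

*for every $u$ such that $u\ge b-a$, $u\ge L^{-3}\{(b\vee\vartheta_0)-t\}$ and $nK(u)\ge L$.*

PROOF: Let $E_n$ be the event of Lemma 5 in the Appendix, with $t_0=\vartheta_0$, and put $\zeta=13\sqrt{(\log L)/L}$. For $t\le\vartheta_0$ and $t\le a<b$, let $J=(t,b\vee\vartheta_0]$ and

$$\omega=nG(a,b]+L^{-3}nG(J)+L,\qquad\hat\omega=N(a,b]+L^{-3}N(J)+L .$$

Applying Lemma 5 to $(a,b]$ and to $J$ gives

$$|N(a,b]-nG(a,b]|\le13\sqrt{\omega\log L}\le\zeta\omega,\qquad|N(J)-nG(J)|\le\zeta\{2nG(J)+L\}.$$

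Hence $|\hat\omega-\omega|\le3\zeta\omega$, where $\zeta\to0$.

For $z>\vartheta_0$ we have

$$g(z)=\int\lambda e^{-\lambda(z-\vartheta_0)}\,Ee^{-\lambda(\vartheta_0-X)}\,d\pi(\lambda),$$

so $g$ is completely monotone on $(\vartheta_0,\infty)$. Since $13\sqrt\omega\le14\sqrt{\hat\omega}$ for large $n$, (7) holds with $t=\vartheta_0$ and $h=g$. This proves 1.

In the situation of 2, the triangle inequality gives $n|\int_a^b(h-g)|\le28\sqrt{\omega\log L}$ for large $n$. By (6) and concavity, $L^{-3}G(J)\le L^{-3}K(L^3u)\le K(u)$. So $\omega\le3nK(u)$, and (11) follows. $\square$

**Theorem 1** *Let $k$ satisfy (2) and let $\vartheta_0<\infty$. Then $\vartheta_0$ is the smallest $t$ such that $g$ agrees almost everywhere on $(t,\infty)$ with a completely monotone function. Moreover, $P(\hat\vartheta_n\le\vartheta_0)\to1$ uniformly over all such pairs $(F,k)$, and for each pair $\hat\vartheta_n\to\vartheta_0$ in probability.*

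PROOF: We have just seen that $t=\vartheta_0$ has the stated property. Suppose that some $t<\vartheta_0$ has it, with function $h$, and translate so that $t=0$. Then $F=F_h$ almost everywhere. Since $F_h$ is analytic and equals one on $(\vartheta_0,\infty)$, it equals one on $(0,\infty)$. This contradicts $\vartheta_0>0$.

By Lemma 2, $\hat\vartheta_n\le\vartheta_0$ on $E_n$. Now fix $t<\vartheta_0$, and suppose that for infinitely many $n$ there is a sample in $E_n$ with $\hat\vartheta_n<t$. By (11), with $u$ large, there are completely monotone functions $h_n$ on $(t,\infty)$ such that

$$\sup_{z>t}\left|\int_z^\infty h_n-G(z,\infty)\right|\le\varepsilon_n .$$

The tail integrals of the $h_n$ are completely monotone, and this property is preserved under pointwise limits (Schilling *et al.*, 2012, Corollary 1.6). So $z\mapsto G(z,\infty)$ is completely monotone on $(t,\infty)$, and so is minus its derivative. This contradicts the first part. Hence $t\le\hat\vartheta_n\le\vartheta_0$ on $E_n$ for all large $n$. $\square$

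**Remark 2** Finitely many of the inequalities $(-1)^jk^{(j)}\ge0$ do not identify $\vartheta_0$. Fix an integer $r\ge1$. Let $X$, $V$ and $Y$ be independent, with $X$ uniform on $(0,1)$ and $Y$ standard exponential. Let $V$ be zero with probability $1-p$, and otherwise have a density $f$ proportional to $v^r(1-v)^r$ on $[0,1]$. Then $V+Y$ has density

$$k(y)=e^{-y}\left\{1-p+p\int_0^ye^vf(v)\,dv\right\}.$$

The integral and its first $r$ derivatives are bounded. So for small $p>0$ we have $(-1)^jk^{(j)}\ge0$ for all $j\le r$. The signal $X$ with noise $V+Y$ and the signal $X+V$ with noise $Y$ give the same observations, but the upper support points are $1$ and $2$. Both signals have power tails, with exponents $1$ and $r+2$.

## 4 Rate of convergence and the number of components

We need a quantitative version of the analytic continuation in Theorem 1. Completely monotone functions cannot be stably extrapolated to the left; see Brown & Grabovsky (2024). However, we only need an inequality in one direction, over a short distance. The next lemma, which is deterministic, determines a distance over which such an inequality holds.

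**Lemma 3** *Let $k$ have at most $m$ components, let $t=\vartheta_0-\Delta$ with $\Delta>0$, and let $h$ be completely monotone on $(t,\infty)$ with $\int h\le1$. For $L\ge4$ put $s=\Delta/\{L\min(m,L)\}$. Suppose that*

$$\left|\int_a^b(h-g)\right|\le\varepsilon\sqrt{K(\max(b-a,s))}\qquad\text{for }t\le a<b\le t+3\Delta. \tag{12}$$

*Then, with an absolute constant $C$,*

$$1-F(\vartheta_0-s)\le C\varepsilon\sum_{j\ge0:\,2^js\le3\Delta}K(2^js)^{-1/2}+\frac{Ce^{-2L}}{K(\Delta)}. \tag{13}$$

Note that the number of components of $h$ is not restricted. This is why the estimator adapts to $m$.

PROOF: The statement is invariant under changes of location and scale, so we take $t=0$ and $\vartheta_0=\Delta=1$. Then $s\le\frac14$. Write $Af(z)=s^{-1}\int_z^{z+s}f$, and let $\Sigma$ denote the sum in (13).

We first compare $F_h$ with $F$. Put $v=(h-g)1_{(0,\infty)}$. For $z\le2$,

$$A(F_h-F)(z)=\int Av(z-y)\,dU(y),$$

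and the integrand vanishes for $y\ge3$. By (9) and (12), the interval $[0,s]$ contributes at most $e^2\varepsilon K(s)^{-1/2}$ in absolute value. For $u=2^js$, the second mean value theorem gives

$$\left|\int_u^{2u}Av(z-y)q(y)\,dy\right|\le q(u)\sup_{u\le y'\le2u}\left|\int_u^{y'}Av(z-y)\,dy\right|\le\frac{e^2\varepsilon}{\sqrt{K(u)}}.$$

Here we used that the inner integral is an average of integrals of $v$ over intervals of length at most $u$. Consequently

$$\sup_{z\le2}|A(F_h-F)(z)|\le2e^2\varepsilon\Sigma. \tag{14}$$

Next we introduce an extrapolation formula. Below we choose an $r$-dimensional space $\mathcal V$ of polynomials or exponential sums, containing the constants, for which the number $M$ in Lemma 6 satisfies $sM\le C$. That lemma provides points $z_i\in[1,2]$ and weights $c_i$, with $\sum|c_i|\le C$, such that

$$Tf=Af(1-2s)-\sum_{i=1}^rc_i\,Af(z_i)$$

vanishes on $\mathcal V$ (note that $A$ maps $\mathcal V$ into itself). The functional $T$ is integration against a bounded function supported in $[\frac12,3]$, with $L_1$-norm at most $C$.

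Since $\sum c_i=1$ and $F=1$ on $[1,\infty)$, we have $TF\le F(1-s)-1$. By (14),

$$1-F(1-s)\le C\varepsilon\Sigma-TF_h .$$

It remains to choose $\mathcal V$ in such a way that $TF_h\ge-Ce^{-2L}/K(1)$.

Let $\psi(\lambda)$ be the value of $T$ at the function $z\mapsto e^{-\lambda z}$. By (10) and Fubini's theorem, $TF_h=\mathcal E(\psi)$, where $\mathcal E$ is the linear functional

$$\mathcal E(\chi)=\int\lambda\left[\alpha\chi(\lambda)+\int\frac{\chi(\lambda)-\chi(\mu)}{\mu-\lambda}\,d\nu(\mu)\right]d\rho(\lambda)+\int\chi(\mu)\gamma(\mu)\,d\nu(\mu). \tag{15}$$

For $\mu=\lambda$ the quotient is read as $-\chi'(\lambda)$.

Suppose that $\chi$ is continuous on $[0,\infty)$, vanishes at infinity, and is continuously differentiable except possibly at one point that is not an atom of $\nu$. If $|\chi'(\lambda)|\le\delta(1+\lambda)^{-2}$, integration gives

$$|\chi(\lambda)|\le\frac\delta{1+\lambda},\qquad\left|\frac{\chi(\lambda)-\chi(\mu)}{\mu-\lambda}\right|\le\frac{\delta}{(1+\lambda)(1+\mu)}.$$

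As $\rho$ has mass at most one, (8) and (9) yield

$$|\mathcal E(\chi)|\le2\delta\,\tilde U(1)\le\frac{2e\delta}{K(1)}. \tag{16}$$

The support and norm of $T$ imply $|\psi(\lambda)|+|\psi'(\lambda)|\le Ce^{-\lambda/2}$ for $\lambda\ge0$. Hence

$$(1+\lambda)^2|\psi'(\lambda)|\le Ce^{-2L}\qquad\text{for }\lambda\ge8L. \tag{17}$$

The smaller values of $\lambda$ are handled by the choice of $\mathcal V$.

*The case $m>L$.* Let $\mathcal V$ consist of the polynomials of degree less than $r=\lceil180L\rceil+1$. Then $sM=r^2/L^2\le C$. Now $-\psi'(\lambda)$ is the value of $T$ at $ze^{-\lambda z}$. Subtracting the Taylor polynomial of degree $r-1$ of this function, we obtain for $0\le\lambda\le8L$

$$|\psi'(\lambda)|\le C\frac{(24L)^{r-1}}{(r-1)!}\le C\left(\frac{24eL}{r-1}\right)^{r-1}\le Ce^{-180L}.$$

So (17) holds for all $\lambda\ge0$, and (16) gives $|TF_h|\le Ce^{-2L}/K(1)$.

*The case $m\le L$.* Here we make the contribution of the small rates nonnegative. By (8),

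$$R(\lambda)=\alpha+\int\frac{d\nu(\mu)}{\mu-\lambda}=-\frac1{\lambda\tilde k(-\lambda)}$$

is a ratio of two polynomials of degree at most $m$. By Stieltjes inversion, $\nu$ is concentrated on the poles of $R$, and zero is one of these. The function $R$ is positive on $(-\infty,0)$ and has a positive derivative away from its poles. So it changes sign at each zero and each pole.

Choose $\Lambda\in[8L,9L]$ that is neither a zero nor a pole. Let $\Xi$ consist of the zeros and poles of $R$ in $[0,\Lambda)$, the point $\Lambda$, and, if this is needed to make $r=|\Xi|$ even, the point $2\Lambda$. Let $\mathcal V$ be spanned by the functions $e^{-\xi z}$, $\xi\in\Xi$. Then $r\le2m+2$ and $M\le r^2+18rL\le CmL$, so that $sM\le C$.

Up to a positive factor, $\psi(\lambda)$ equals

$$e^{-\lambda(1-2s)}-\sum_{i=1}^rc_ie^{-\lambda z_i}.$$

This is a nonzero exponential sum in $\lambda$ with at most $r+1$ terms. It has at most $r$ real zeros, counted with multiplicity. Its zeros are therefore exactly the points of $\Xi$, and they are simple. It is positive for large $\lambda$ and hence, $r$ being even, also for $\lambda<0$. Thus $\psi$ and $R$ have the same sign on $(-\infty,\Lambda)\setminus\Xi$.

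Write $\psi=\psi_1+\psi_2$ with $\psi_1=\psi1_{[0,\Lambda]}$. Both parts are continuous on $[0,\infty)$, because $\psi(\Lambda)=0$. The function $\psi_1$ vanishes at every atom of $\nu$. For $\chi=\psi_1$, the last integral in (15) is therefore zero. The expression in square brackets is zero for $\lambda\ge\Lambda$. For $\lambda<\Lambda$ it equals $\psi(\lambda)R(\lambda)$, extended by continuity at the poles. Hence $\mathcal E(\psi_1)\ge0$.

Finally, (16) and (17) give $|\mathcal E(\psi_2)|\le Ce^{-2L}/K(1)$. This completes the proof. $\square$

**Theorem 2** *Let $\eta>0$ and $0<c\le\frac12$. There is a constant $C$, depending only on $\eta$ and $c$, such that*

$$\inf_{1\le m\le\infty}\ \inf_{(F,k)\in\mathcal M(\eta,m,c)}P\left(0\le\vartheta_0-\hat\vartheta_n\le Cr_n\right)\to1 .$$

PROOF: We work on $E_n$, with $n$ larger than a number depending only on $\eta$ and $c$. Let $t=\vartheta_0-\Delta<\vartheta_0$ be admissible and put $s=\Delta/\{L\min(m,L)\}$. We have to show that $s\le C\delta_n$, so we may assume $s\ge\delta_n$.

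Then $nK(s)\ge cn\delta_n\ge L$ by (6), and $s\ge3\Delta/L^3$. By Lemma 2, condition (12) holds with $\varepsilon=\varepsilon_n$. The sum in (13) has at most $C\log L$ terms. Also, $K(u)^{-1/2}\le c^{-1/2}(1+u^{-1/2})$ and $e^{-2L}/K(\Delta)\le1/n$. Lemma 3 and (3) therefore give

$$c\min(s,1)^\eta\le C\varepsilon_n\left(s^{-1/2}+\log L\right)+\frac Cn\le C\varepsilon_n\delta_n^{-1/2}\le C\delta_n^\eta .$$

Since $\delta_n\to0$, this implies $s\le C\delta_n$. $\square$

## 5 A lower bound for unknown noise

We now show that Theorem 2 is sharp for every $m\ge2$. We attach a thin tail to a point mass, and change the noise so that the two modifications cancel exactly up to the new upper support point. What is left is a small perturbation of $g$ concentrated near that point, whose position we randomize.

We use the second moment method (see Ingster & Suslina, 2003). Let $g_0>0$ and $g_\tau$ be densities on $(0,\infty)$, possibly depending on $n$, with sample distributions $P_0$ and $P_\tau$. Let $\tau$ and $\tau'$ be independent draws from a prior, and put

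$$\Gamma(\tau,\tau')=n\int\frac{(g_\tau-g_0)(g_{\tau'}-g_0)}{g_0}.$$

The chi-square divergence of the mixture of the $P_\tau$ from $P_0$ equals $E(1+\Gamma/n)^n-1\le Ee^\Gamma-1$. Hence, for any events $D_n$,

$$\limsup_{n\to\infty}Ee^{\Gamma}\le1\quad\Longrightarrow\quad P_0(D_n)+E\,P_\tau(D_n^c)\to1. \tag{18}$$

For functions on $(0,\infty)$ we use the inner product $\langle v_1,v_2\rangle=\int v_1(z)v_2(z)e^z\,dz$, with norm $\|\cdot\|$. Let $\Phi$ be the operator that multiplies the Laplace transform by $w/(1+w)$. This factor has modulus one on the line $\operatorname{Re}w=-\frac12$. By Plancherel's theorem,

$$\langle\Phi v_1,\Phi v_2\rangle=\langle v_1,v_2\rangle. \tag{19}$$

This is a form of the isometry associated with the Cesàro operator (Brown *et al.*, 1965).

The shape of the tail is given by the next lemma. The function in it is a normalized reproducing kernel of a Müntz space; compare Borwein *et al.* (1994).

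**Lemma 4** *Let $d\ge1$ be an integer, $\Lambda>0$, $\xi_i=i\Lambda/d$ and $S=(d+1)\Lambda$. There is a function $\varphi(z)=\sum_{i=1}^dp_ie^{-\xi_iz}$ with the following properties.*

1. *$\varphi(0)=1$ and $\sum|p_i|\le8^d$.*
2. *$\int_0^\infty\varphi(z)\varphi(z+u)\,dz=\varphi(u)/S$ for $u\ge0$. In particular, $\int_0^\infty\varphi^2=1/S$ and $|\varphi|\le1$ on $[0,\infty)$.*
3. *$\varphi$ is decreasing on $(-\infty,0]$, and $\varphi(-u)\ge(Su)^\eta/c_\eta$ for all $u,\eta>0$, where $c_\eta=\lceil\eta\rceil!\,(\lceil\eta\rceil+1)!$.*

PROOF: Put $B(w)=\prod_{i=1}^d(w-\xi_i)/(w+\xi_i)$, and define the $p_i$ by

$$\tilde\varphi(w)=\sum_{i=1}^d\frac{p_i}{w+\xi_i}=\frac{1-B(w)}S .$$

Computing residues and using $S=2\sum\xi_i$, we get

$$|p_i|=\frac{2\xi_i}S\prod_{j\ne i}\frac{i+j}{|i-j|}\le\binom{d+i}i\binom di\le4^d\binom di .$$

For $x>\Lambda$ we have

$$\sum_{j\ge0}(-1)^j\varphi^{(j)}(0)\,x^{-j-1}=\frac{B(-x)-1}S=\frac1S\left[\exp\left\{2\sum_{i=1}^d\operatorname{artanh}\frac{\xi_i}x\right\}-1\right].$$

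The exponent equals $S/x$ plus higher powers of $1/x$ with nonnegative coefficients. Therefore $\varphi(0)=1$ and $(-1)^j\varphi^{(j)}(0)\ge S^j/(j+1)!$. This proves 1. It also proves 3, by keeping the term $j=0$ or the term $j=\lceil\eta\rceil$ in the Taylor series of $\varphi(-u)$.

Since $\tilde\varphi(\xi_i)=1/S$, we have $\int_0^\infty\varphi f=f(0)/S$ for each linear combination $f$ of the functions $e^{-\xi_iz}$. Taking $f=\varphi(\cdot+u)$ gives the identity in 2. The bound on $|\varphi|$ follows from the Cauchy–Schwarz inequality. $\square$

**Theorem 3** *Let $\eta>0$ and $0<c\le\frac12$. There is a $c_0>0$ such that, for every sequence $m=m_n$ in $\{2,3,\dots,\infty\}$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{(F,k)\in\mathcal M(\eta,m,c)}P\left(|T_n-\vartheta_0|\ge c_0r_n\right)\ge\frac12,$$

*where the infimum is over all estimators. This remains true if the supremum is restricted to pairs with $F$ concentrated on $[0,1]$ and*

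$$\sup_{y>0}|e^yk(y)-1|\le n^{-\eta/(8\eta+4)}. \tag{20}$$

PROOF: Put $\beta=\eta/(2\eta+1)$ and $\ell=\log\log n$, and define

$$d=\min\left(m-1,\left\lfloor\frac{\beta L}{10}\right\rfloor\right),\qquad S=\left(\frac{8c_\eta^2n}{\ell}\right)^{1/(2\eta+1)},\qquad\Lambda=\frac S{d+1},$$

$$\Delta=\frac{\beta L}{8\Lambda},\qquad\sigma=2c_\eta S^{-\eta},\qquad\kappa=n^{-\beta/3}.$$

Throughout, $n$ is sufficiently large, and all estimates are uniform in $m$ and in $\vartheta\in[\Delta,2\Delta]$. We have $\Delta\to0$ and, for some $c_0>0$,

$$\Delta\ge2c_0r_n,\qquad S\Delta\ge\frac{\beta L}4,\qquad\frac{n\sigma^2}S=\frac\ell2. \tag{21}$$

We first construct the distribution functions. With $\varphi$ as in Lemma 4, let

$$H_\vartheta(z)=\sigma e^{-z/2}\varphi(z-\vartheta)=\sum_{i=1}^da_ie^{-\lambda_iz},\qquad\lambda_i=\xi_i+\tfrac12,\qquad z\ge0 .$$

Since $8^d\le n^{\beta/4}$, $e^{2\Lambda\Delta}=n^{\beta/4}$ and $\sigma=n^{-\beta+o(1)}$,

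$$\sum|a_i|\le\sigma8^de^{2\Lambda\Delta}=o(\kappa). \tag{22}$$

Define $1-F_\vartheta$ to be $1$ on $(-\infty,0)$, $H_\vartheta$ on $[0,\vartheta)$ and $0$ on $[\vartheta,\infty)$. By Lemma 4 and (22), $F_\vartheta$ is a distribution function with upper support point $\vartheta$. For $0<u\le\vartheta$,

$$1-F_\vartheta(\vartheta-u)\ge\frac\sigma2\,\frac{(Su)^\eta}{c_\eta}=u^\eta,$$

and for $u>\vartheta$ the left side is one. So $F_\vartheta$ satisfies the first condition in (3). The same holds for $F_0$, the point mass at zero.

We next construct the noise densities. Put

$$R_\vartheta(w)=1-w\tilde H_\vartheta(w)=1-w\sum_{i=1}^d\frac{a_i}{w+\lambda_i}.$$

The $\lambda_i$ have spacing $\Lambda/d\to\infty$, and $\kappa d\to0$. At the points $w=-\lambda_i\pm\kappa\Lambda$, (22) gives

$$|R_\vartheta(w)-1|\le\frac{3}{\kappa}\sum_j|a_j|<1 .$$

The polynomial $R_\vartheta(w)\prod_j(1+w/\lambda_j)$ therefore changes sign between $-\lambda_i-\kappa\Lambda$ and $-\lambda_i+\kappa\Lambda$, for each $i$. It has degree at most $d$ and equals one at zero. Hence there are $\lambda_i'$, depending on $\vartheta$, such that

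$$R_\vartheta(w)=\prod_{i=1}^d\frac{1+w/\lambda_i'}{1+w/\lambda_i},\qquad|\lambda_i'-\lambda_i|<\kappa\Lambda .$$

With $\mu_i=\lambda_i-2\kappa\Lambda$, define $k_0$ and $k_\vartheta$ by

$$\tilde k_0(w)=\frac1{1+w}\prod_{i=1}^d\frac{1+w/\mu_i}{1+w/\lambda_i},\qquad\tilde k_\vartheta(w)=\frac1{1+w}\prod_{i=1}^d\frac{1+w/\mu_i}{1+w/\lambda_i'}.$$

Then $k_0$ does not depend on $\vartheta$, and $\tilde k_\vartheta R_\vartheta=\tilde k_0$.

Because $2<\mu_1<\lambda_1'<\mu_2<\dots<\mu_d<\lambda_d'$, all residues of $\tilde k_\vartheta$ are positive. As $\tilde k_\vartheta(0)=1$, it follows that

$$k_\vartheta(y)=b_0e^{-y}+\sum_{i=1}^db_ie^{-\lambda_i'y},\qquad b_0,\dots,b_d>0,$$

is a density of the form (2) with $d+1\le m$ components. Furthermore,

$$\sum_{i=1}^db_i\left(1-\frac1{\lambda_i'}\right)=k_\vartheta(0+)-1=\prod_{i=1}^d\frac{\lambda_i'}{\mu_i}-1=O(\kappa d^2).$$

Consequently $\sum_{i\ge1}b_i$ and $1-b_0$ are $O(\kappa d^2)$, and

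$$\sup_{y>0}|e^yk_\vartheta(y)-1|=O(\kappa d^2)=o(n^{-\beta/4}). \tag{23}$$

The same argument applies to $k_0$. So $(F_0,k_0)$ and all pairs $(F_\vartheta,k_\vartheta)$ belong to $\mathcal M(\eta,m,c)$ and satisfy (20).

Now let $g_0=k_0$ and $g_\vartheta$ be the corresponding densities of the observations, and put $v_\vartheta=H_\vartheta1_{[\vartheta,\infty)}$. Integration by parts gives

$$\int e^{-wx}\,dF_\vartheta(x)=R_\vartheta(w)+w\tilde v_\vartheta(w).$$

Hence

$$\tilde g_\vartheta(w)-\tilde g_0(w)=w\tilde k_\vartheta(w)\,\tilde v_\vartheta(w),\qquad\operatorname{Re}w>-1 .$$

On the line $\operatorname{Re}w=-\frac12$ we have $|w|\le|w+\lambda_i'|$, so that

$$\frac{1+w/\mu_i}{1+w/\lambda_i'}=1+\frac{\lambda_i'-\mu_i}{\mu_i}\cdot\frac w{w+\lambda_i'}=1+O(\kappa d).$$

Plancherel's theorem now gives $\|g_\vartheta-g_0-\Phi v_\vartheta\|=O(\kappa d^2)\|v_\vartheta\|$. By Lemma 4 and (21),

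$$n\langle v_\vartheta,v_{\vartheta'}\rangle=\frac{n\sigma^2}S\,\varphi(|\vartheta-\vartheta'|)=\frac\ell2\,\varphi(|\vartheta-\vartheta'|).$$

Also, $1/g_0(z)=e^z\{1+O(\kappa d^2)\}$ by (23). Combining these facts with (19), we obtain

$$\Gamma(\vartheta,\vartheta')=\frac\ell2\,\varphi(|\vartheta-\vartheta'|)+o(1).$$

Let $\vartheta$ and $\vartheta'$ be independent and uniform on $[\Delta,2\Delta]$. The density of $|\vartheta-\vartheta'|$ is at most $2/\Delta$. By Markov's inequality, Lemma 4 and (21),

$$P\left(|\varphi(|\vartheta-\vartheta'|)|>\ell^{-2}\right)\le\frac{2\ell^4}{S\Delta}=O\left(\frac{\ell^4}L\right).$$

Since $|\varphi|\le1$ on $[0,\infty)$ and $e^{\ell/2}=\sqrt L$,

$$Ee^\Gamma\le e^{o(1)}\left\{e^{1/(2\ell)}+O\left(\ell^4/\sqrt L\right)\right\}\to1 .$$

Apply (18) with $D_n=\{T_n\ge\Delta/2\}$. The error of $T_n$ is at least $\Delta/2\ge c_0r_n$ on $D_n$ under $P_0$, and on $D_n^c$ under each $P_\vartheta$. $\square$

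**Remark 3** The atoms in this construction are not essential. Replace $X$ by $X-V/n$, where $V$ is independent with $P(V\le u)=u^\eta$ on $[0,1]$. This preserves the upper support points and cannot make the hypotheses easier to distinguish.

The atom of $F_\vartheta$ at $\vartheta$ has mass at least $S^{-\eta}$, and $S/n\to0$. So the new mass within distance $u$ of $\vartheta$ is at least $u^\eta$ for $u\le1/S$, and at least $(u-1/n)^\eta\ge u^\eta/2$ for $1/S<u\le1$. Theorem 3 therefore also holds within the absolutely continuous $F$ that satisfy (3) and $1-F(\vartheta_0-u)\sim c_Fu^\eta$, where the constant $c_F$ may depend on $F$.

## 6 Exponential noise and extreme value index

The factor $\min(m,\log n)\log n$ in (4) describes the worst case. We now show that the estimator avoids it in two situations. Each of them includes the exponential deconvolution model with a power tail considered by Aarts *et al.* (2007).

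**Theorem 4** *In each of the following cases there is a constant $C$ such that $P(0\le\vartheta_0-\hat\vartheta_n\le C\delta_n)\to1$.*

1. *The noise is standard exponential and $F$ satisfies (3). Here $C$ depends only on $\eta$ and $c$, and the convergence is uniform in $F$.*
2. *The pair $(F,k)$ is fixed, $k$ is a bounded density of the form (2), and $c_1u^\eta\le1-F(\vartheta_0-u)\le c_2u^\eta$ for $0<u\le1$ and some $c_1,c_2>0$.*

PROOF: In both cases (3) holds for some $c$. We work on $E_n$. Let $t=\vartheta_0-\Delta$ be admissible with function $h$, where $\Delta\ge\delta_n$. By the proof of Theorem 2, $\Delta\le CL^2\delta_n\to0$.

Let $W(y)=\sum_{i=0}^jw_iy^i$ be $(1-e^\Delta y)^2$ in case 1, and $(1-y)^j$ with a fixed integer $j>\eta$ in case 2. Put

$$I_i=(t+i\Delta,\,t+(i+1)\Delta],\qquad Q(\lambda)=(1-e^{-\lambda\Delta})\,W(e^{-\lambda\Delta}).$$

By (5), $\sum w_i\int_{I_i}h=\int Q\,d\rho\ge0$. Using (11) with $u=\Delta$, and $K(\Delta)\le k(0+)\Delta$, we get

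$$D:=\sum_{i=0}^jw_iG(I_i)\ge-C\varepsilon_n\sqrt\Delta. \tag{24}$$

Conditionally on $X=x$ and on the rate $\lambda$ of the noise, $\sum w_i1_{I_i}(Z)$ has expectation

$$\begin{cases}e^{-\lambda(t-x)}Q(\lambda)&\text{if }x\le t,\\ Q(\lambda)-\left(e^{\lambda(x-t)}-1\right)(1-Q(\lambda))&\text{if }t<x\le\vartheta_0.\end{cases}$$

In both cases $Q\le1$ holds $\pi$-almost everywhere. Hence

$$D\le\int Q(\lambda)\,Ee^{-\lambda(t-X)_+}\,d\pi(\lambda)-E(X-t)_+\int\lambda(1-Q(\lambda))\,d\pi(\lambda). \tag{25}$$

Moreover, $E(X-t)_+\ge c\Delta^{\eta+1}/(\eta+1)$ by (3).

In case 1, $\pi$ is the point mass at one and $Q(1)=0$. So $D\le-c\Delta^{\eta+1}/(\eta+1)$.

In case 2 we have $Q(\lambda)\le\min(1,\lambda\Delta)^{j+1}$ and

$$Ee^{-\lambda(t-X)_+}=\int_0^\infty e^{-y}P(X>t-y/\lambda)\,dy\le C\max(\Delta,1/\lambda)^\eta .$$

The first term in (25) is therefore at most

$$C\Delta^{\eta+1}\int\lambda\min(1,\lambda\Delta)^{j-\eta}\,d\pi(\lambda).$$

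Since $\int\lambda\,d\pi=k(0+)<\infty$, dominated convergence shows that this is $o(\Delta^{\eta+1})$ as $\Delta\to0$. It also shows that the last integral in (25) tends to $k(0+)$.

So in both cases $D\le-c'\Delta^{\eta+1}$ for some $c'>0$ and all large $n$. Together with (24) this gives $\Delta\le C\delta_n$. $\square$

For $\eta=1$ the rate is $n^{-1/3}(\log\log n)^{1/3}$. Iterated logarithms are a familiar cost of adaptation in testing (Spokoiny, 1996) and in tail index estimation (Carpentier & Kim, 2015). The same mechanism operates here.

**Theorem 5** *Let the noise be known to be standard exponential, and let $0<\eta_1<\eta_2$ and $0<c\le\frac12$. Then*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\eta\in[\eta_1,\eta_2]}\ \sup_F\ P\left(|T_n-\vartheta_0|\ge\tfrac18\delta_n(\eta)\right)\ge\frac12,$$

*where the last supremum is over all $F$ satisfying (3).*

PROOF: Let $F_0$ be the point mass at zero. Let $F_\eta$ put mass $\vartheta_\eta^\eta$ at $\vartheta_\eta=\delta_n(\eta)/4$ and the remaining mass at zero. These distributions satisfy (3). Taking Laplace transforms shows that

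$$g_\eta-g_0=\Phi v_\eta,\qquad v_\eta=-\vartheta_\eta^\eta1_{[0,\vartheta_\eta)} .$$

With $\ell=\log\log n$ we have $n\vartheta_\eta^{2\eta+1}\le\ell/4$. So for $\eta\le\eta'$ and large $n$, (19) gives

$$\Gamma(\eta,\eta')=n\vartheta_\eta^\eta\,\vartheta_{\eta'}^{\eta'}\left(e^{\vartheta_\eta}-1\right)\le\frac\ell2\sqrt{\frac{\vartheta_\eta}{\vartheta_{\eta'}}}\le\frac\ell2e^{-c'L(\eta'-\eta)},$$

where $c'>0$ depends only on $\eta_2$.

Let $\eta$ and $\eta'$ be independent and uniform on $[\eta_1,\eta_2]$. The event $|\eta-\eta'|\le L^{-3/4}$ has probability $O(L^{-3/4})$. On this event $e^\Gamma\le\sqrt L$, and outside it $\Gamma=o(1)$ uniformly. Hence $Ee^\Gamma\to1$. The result follows from (18) with $D_n=\{T_n\ge\delta_n(\eta_1)/8\}$, because $\delta_n(\eta)$ increases with $\eta$. $\square$

## 7 Discussion

Estimation of the upper support point in exponential deconvolution does not depend on knowing the noise density. Complete monotonicity is enough, whereas monotonicity of a finite order is not.

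Under (3), the cost of not knowing the noise is determined up to constants. Relative to the rate $\delta_n$ for standard exponential noise, a second component costs a factor $\log n$. The cost then grows linearly in the number of components, until it reaches order $(\log n)^2$. By (20), it cannot be removed by knowing the noise density up to a relative error $n^{-\eta/(8\eta+4)}$.

These are rates in probability, and we have not determined sharp constants. The least favourable distributions have most of their mass close to the upper support point, and Theorem 4 shows that the additional logarithms are absent for a fixed bounded noise density and a fixed tail of exact order $u^\eta$. The constant in (7) was chosen to keep the proofs short and would need calibration for practical use. We leave open the corresponding problem for two-sided noise, such as unknown scale mixtures of Laplace densities.

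## Appendix

**Lemma 5** *There are absolute constants $C$ and $n_0$ with the following property. Let $Z_1,\dots,Z_n$, $n\ge n_0$, be a sample from a continuous distribution $G$, and let $t_0\in\mathbb R$. With probability at least $1-C/L$ we have, for all $a<b$,*

$$|N(a,b]-nG(a,b]|\le13\sqrt{\omega\log L},\qquad\omega=nG(a,b]+L^{-3}nG(a\wedge t_0,\,b\vee t_0]+L .$$

PROOF: The map $z\mapsto nG(-\infty,z]$ reduces the problem to a uniform sample on $[0,n]$, with $t_0,a,b\in[0,n]$. The expected count of an interval $I$ is then its length $|I|$.

Put $y=5\log L$, and let $I\subset[0,n]$ be an interval with $0<|I|\le\delta$, where $\delta\ge L$. By Bernstein's inequality,

$$\big|N(I)-|I|\big|\le\sqrt{2\delta y}+y$$

with probability at least $1-2e^{-y}$.

By Massart (1990), the empirical distribution function of a sample of size $j$ is within $\sqrt{y/(2j)}$ of the true one with probability at least $1-2e^{-y}$. Apply this to the observations in $I$, conditionally on their number. It follows that, with probability at least $1-4e^{-y}$, all intervals $I'\subset I$ satisfy

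$$\big|N(I')-|I'|\big|\le\sqrt{2N(I)y}+\big|N(I)-|I|\big|\le\left(\sqrt{40}+o(1)\right)\sqrt{\delta\log L}. \tag{26}$$

The $o(1)$ term is uniform, because $y/\delta\le5(\log L)/L$.

We apply (26) to the intervals

$$\left[t_0+\frac{i\delta}2,\ t_0+\frac{i\delta}2+\delta\right]\cap[0,n],\qquad|i|\le L^3+1,\quad\delta=2^jL\le12n,$$

where $i$ and $j\ge0$ are integers. There are $O(L^4)$ of these, so (26) holds for all of them with probability at least $1-C/L$.

Given $(a,b]$, choose $\delta=2^jL$ in $[2\omega,4\omega)$, which is possible since $L\le\omega\le3n$. Then $b-a\le\delta/2$ and $|a-t_0|\le L^3\delta/2$. So $(a,b]$ lies in one of the above intervals with this $\delta$. The result follows since $\sqrt{160}<13$. $\square$

**Lemma 6** *Let $\mathcal V$ be the space of polynomials of degree less than $r$, with $M=r^2$, or the span of $e^{-\xi_1z},\dots,e^{-\xi_rz}$ for distinct $\xi_i\ge0$, with $M=r^2+\sum\xi_i$. For each $s>0$ there are $z_1,\dots,z_r\in[1,2]$ and real $c_1,\dots,c_r$ such that*

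$$f(1-2s)=\sum_{i=1}^rc_if(z_i)\quad\text{for all }f\in\mathcal V,\qquad\sum_{i=1}^r|c_i|\le e^{CsM},$$

*where $C$ is an absolute constant.*

PROOF: Let $\|\cdot\|_\infty$ be the supremum norm on $[1,2]$. With an absolute constant $C$,

$$\|f'\|_\infty\le CM\|f\|_\infty,\qquad f\in\mathcal V .$$

For polynomials this is Markov's inequality. For exponential sums it is Theorem 2 of Erdélyi (2007), with $p=q=\infty$. Since $\mathcal V$ is closed under differentiation, Taylor expansion at $1$ gives $|f(1-2s)|\le e^{2CsM}\|f\|_\infty$.

The unit ball of the $r$-dimensional dual of $(\mathcal V,\|\cdot\|_\infty)$ is the convex hull of the compact set of functionals $f\mapsto\pm f(z)$, $z\in[1,2]$. By Carathéodory's theorem, applied in a supporting hyperplane, each boundary point of this ball is a convex combination of at most $r$ of these functionals. Applying this to $f\mapsto f(1-2s)$, divided by its norm, proves the lemma. $\square$
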